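# The price of crossing the Ehrenfest bridge: Optimal transfer between discrete and continuous diffusion models

Claude

*Autonomous unpublished manuscript*

## Abstract

The Ehrenfest process on $S+1$ states converges to the Ornstein–Uhlenbeck process, and it has been proposed that a diffusion model trained for one of them can be reused for the other. We determine the cost of this transfer in dimension $d$, up to logarithmic factors, for arbitrary data distributions and arbitrary trained models. From continuous to discrete space, the optimal additional loss is $d/\sqrt S$ for $S\ll\sqrt d$ and drops abruptly to $d/S$ for $\sqrt d\ll S\ll d$. The opposite direction is cheaper for $d^{1/3}\ll S\ll\sqrt d$, where its cost is $d^{3/2}/S^2$. Explicit converters attain these rates with a single model evaluation. The matching lower bounds hold for all black-box procedures, including distillation, even with superpolynomially many evaluations of a superpolynomially accurate model. In particular, transfer is asymptotically lossless precisely when $S$ exceeds $d$, up to logarithms.

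## 1. Introduction

A diffusion model learns the time-reversal of a noising process. In continuous space the learned object is a score (Song et al., 2021), and in discrete space it is a collection of jump rates (Campbell et al., 2022). Since training is expensive, one would like to obtain either object from the other. Winkler, Richter and Opper (2024) identified a setting in which this looks possible. They computed the jump moments of the time-reversed Ehrenfest process, related them to the Ornstein–Uhlenbeck (OU) score as $S\to\infty$, and generated images by inserting a pretrained score into the jump rates.

Their argument concerns exact scores in fixed dimension. A trained model, however, is accurate only on average over the inputs that its own noising process produces. In high dimension, two processes that are close in each coordinate can produce almost disjoint sets of inputs. No estimate on the distance between exact scores therefore settles whether a *trained* model can be transferred, how many states this needs, or how it should be done.

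We answer these questions. The table gives the smallest additive loss that a converter can guarantee, allowing a constant factor on the loss of the given model. The entries and the symbol $\ll$ hide powers of $\log(dS)$.

| Number of states | continuous → discrete | discrete → continuous |
|---|---|---|
| $S\ll d^{1/3}$ | $d/\sqrt S$ | $d/\sqrt S$ |
| $d^{1/3}\ll S\ll d^{1/2}$ | $d/\sqrt S$ | $d^{3/2}/S^2$ |
| $d^{1/2}\ll S\ll d$ | $d/S$ | $d/S$ |

Our contributions are the following.

- We give a correspondence at finite $S$. Either process simulates the marginals of the other with superpolynomially small error, after a delay of order $S^{-1/2}$ up to logarithms.
- We construct one-call converters that attain the table, without any regularity assumption on the model.
- We prove that no black-box converter does better. The optimal cost thus jumps from about $d^{3/4}$ to about $d^{1/2}$ at $S\approx\sqrt d$, and only in one direction.
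- We trace the jump and the asymmetry to the sign of one fourth-order coefficient of the Ehrenfest likelihood.

Section 2 defines the losses and the converters. Section 3 states the results, Section 4 describes the algorithms, and Section 5 concludes. All proofs are in Appendix A.

### 1.1. Related work

The closest work is Winkler et al. (2024), which proposes the transfer but gives no error bound for trained models. Other links between discrete and Gaussian diffusion appear in Santos et al. (2023) and Sahoo et al. (2025). Chandra et al. (2025) give a parametrization with which one network can be trained for several state spaces, whereas we start from a model trained for only one. Miclo and Patie (2019) study exact intertwinings between the Ehrenfest and OU semigroups.

Our kernels belong to the comparison of experiments of Blackwell and Le Cam. Kernels between binomial and Gaussian experiments with polynomially small error are classical (Carter, 2002; Brown et al., 2004). We take from Lou, Bresler and Pananjady (2024) the idea of solving for a signed kernel and adding noise until it is nearly positive. Our analysis of the converters uses the area theorem argument of Méasson et al. (2009), which Aharoni and Pfister (2026) applied to diffusion models.

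Random codes with adversarial score errors were used by Xun and Price (2026), Chen and Wang (2026) and Chen et al. (2026) to prove polynomial query lower bounds for sampling. We borrow this construction, including a cutoff on the likelihood of each codeword, along with the soft covering estimate of Han and Verdú (1993). The new ingredients are tests that separate the two processes under every transformation of the input. They hide a codeword from superpolynomially many queries and give sharp rates.

### 1.2. Notation

Fix $0<t_0<T$, and let $J=[t_0,T]$ and $J'=[t_0/2,T+1]$. Constants $c,C>0$ depend only on $t_0$ and $T$, and $S$ is larger than such a constant. Put

$$L=\log(dS),\qquad \delta=2/\sqrt S,\qquad \rho_t=e^{-t},\qquad \sigma_t^2=1-e^{-2t}.$$

We drop the index $t$ when it is clear. The symbol $\widetilde O$ hides factors $CL^C$. A quantity is *negligible* if it is at most $Ce^{-cL^2}$. This property survives multiplication by fixed powers of $dS$. For variables on the lattice $-\sqrt S+\delta\mathbb Z$, the symbol $\int\cdot\,dy$ means $\delta\sum_y$, and densities refer to this measure. The standard normal density is $\phi$.

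## 2. Time-reversed processes and their losses

Let $\Omega=\{-\sqrt S,-\sqrt S+\delta,\dots,\sqrt S\}$. The data $X$ have an arbitrary law $p$ on $(\Omega\cap[-1,1])^d$. Two processes start at $X$ and act independently on its coordinates. The scaled Ehrenfest process $Y_t$ has rates

$$r(y\pm\delta\mid y)=\tfrac{\sqrt S}{4}(\sqrt S\mp y),$$

and the OU process solves $dZ_t=-Z_t\,dt+\sqrt2\,dW_t$. We write $p_t^{\rm E}$ and $p_t^{\rm OU}$ for their marginals.

The reversal of $Y$ has rates $R_{i,\pm}(y,t)=r(y_i\mid y_i\pm\delta)\,p^{\rm E}_t(y\pm\delta e_i)/p^{\rm E}_t(y)$. The reversal of $Z$ is determined by $\nabla\log p_t^{\rm OU}$. A *discrete model* is any measurable estimate $\widehat R\ge0$ of the rates, and a *continuous model* is any measurable estimate $\widehat{\mathsf s}$ of the score. Their losses on a time interval $I$ are

$$\mathcal L_I(\widehat R)=\int_I\mathbb E\sum_{i,\pm}\mathrm{kl}\big(R_{i,\pm},\widehat R_{i,\pm}\big)(Y_t,t)\,dt,\qquad
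\mathcal L_I(\widehat{\mathsf s})=\int_I\mathbb E\,\big|\widehat{\mathsf s}(Z_t,t)-\nabla\log p_t^{\rm OU}(Z_t)\big|^2dt,$$

where $\mathrm{kl}(a,b)=a\log(a/b)-a+b$. These are the Girsanov expressions for the divergence between the true and the learned reverse path measures. They measure the excess negative ELBO in nats.

In either setting, the *denoiser* $m_t$ is the conditional mean of $X$ given the state at time $t$.

**Lemma 2.1 (Losses via denoisers).** *Let $t\in J'$. The following hold in both settings.*

1. *The output of a model at a point determines a vector $\widehat m\in[-1,1]^d$ such that $|\widehat m-m_t|^2$ is at most $C$ times the loss integrand at that point.*
2. *Any estimate $\widehat m\in[-1,1]^d$ determines a model output whose expected loss integrand is at most $C\,\mathbb E|\widehat m-m_t|^2+Cd/S$.*

*Proof.* See Appendix A.1. ∎

### 2.1. Converters

Call one setting the *source* and the other the *target*. A *converter with $N$ calls* is a randomized algorithm that knows $d$ and $S$ but not $p$. It receives a target state $u$ and a time $t\in J$. It then evaluates the source model at up to $N$ adaptively chosen pairs $(z,s)$ with $s>0$, and returns a target output. Its computation is unrestricted, and its loss is averaged over its randomness.

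This definition includes generating synthetic data with the source model and training a new model on them, as long as the total number of calls is at most $N$.

## 3. The price of transfer

### 3.1. Simulating one process by the other

Our converters turn the target state into a typical source state at a slightly later time. The first result shows that a short delay suffices.

**Proposition 3.1 (Simulation with a delay).** *Consider one coordinate, $t\in J$ and $0<\varepsilon\le1$. There is a Markov kernel which, for every starting point $x\in\Omega\cap[-1,1]$, maps the law of $Y_t$ to within total variation distance $S^C\exp(-c\varepsilon\sqrt S)$ of the law of $Z_{t+\varepsilon}$. The same holds with $Y$ and $Z$ exchanged.*

*Proof.* See Appendix A.2. ∎

A delay $\varepsilon$ turns out to cost $\widetilde O(\varepsilon d)$. When $S$ is large relative to $d$, less accurate kernels with shorter delays are better.

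**Theorem 3.2 (Transfer with one call).** *In each direction there is a converter with one call such that, for every $p$ and every source model,*

$$\mathcal L_J(\text{converted model})\le C\,\mathcal L_{J'}(\text{source model})+\widetilde O(\Pi).$$

*From continuous to discrete, one can always take $\Pi=d/\sqrt S$, and one can take $\Pi=d/S$ if $S\ge L^C\sqrt d$. From discrete to continuous, one can take*

$$\Pi=\min\Big\{\frac d{\sqrt S},\ \frac{d^{3/2}}{S^2}+\frac dS\Big\}.$$

*Proof.* See Appendix A.3. ∎

### 3.2. Limits of every converter

**Theorem 3.3 (Matching lower bounds).** *Let $\Lambda\ge\log(dS)$, and consider one of the following cases.*

- *(a) Either direction, $\Lambda S\le cd$, and $\Pi=d/S$.*
- *(b) Continuous to discrete, $\Lambda S^2\le cd$, and $\Pi=d/\sqrt S$.*
- *(c) Discrete to continuous, $\Lambda S^2\le cd$, and $\Pi=\min\{d/\sqrt S,\ d^{3/2}/(S^2\sqrt\Lambda)\}$.*
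- *(d) Continuous to discrete, $\Lambda e^{CS}\le d$, and $\Pi=d$.*

*For every converter with at most $e^\Lambda$ calls, there are a data distribution and a source model such that*

$$\mathcal L_{[e^{-\Lambda},e^{\Lambda}]}(\text{source model})\le e^{-\Lambda},\qquad \mathcal L_J(\text{converted model})\ge c\,\Pi.$$

*Proof.* See Appendices A.4 and A.5. ∎

With $\Lambda=L^2$, the two theorems give the table in the introduction. In case (d), transfer is no better in order than ignoring the source model. Hence the factors of $\log d$ in Theorem 3.2 cannot all be removed.

**Remark 3.4 (Origin of the regimes).** The term $d/S$ is the information lost in hiding or creating a lattice of spacing $\delta$. The other terms come from the coefficient of $x^4$ in the Ehrenfest log-likelihood, which is positive and of order $1/S$. To create it, one adds noise with a positive fourth cumulant, and rare jumps do this at little cost in variance. To remove it, one needs a negative fourth cumulant. A fourth cumulant is at least $-2$ times the squared variance, so this requires variance of order $S^{-1/2}$. The coefficient becomes detectable once $d\gg S^2$.

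**Remark 3.5 (The delay is necessary).** The plug-in rule of Winkler et al. (2024) calls the score at $s=t$. In case (b), every converter whose calls satisfy $|s-t|\le c/\sqrt S$ has worst-case loss at least $cd$, however it transforms its input. This is proved along with case (b). It is a statement about worst-case models and does not conflict with their experiments.

## 4. Computational aspects

Given $(u,t)$, each converter does three things.

1. It applies a scalar kernel independently to each coordinate of $u$.
2. It calls the source model at the result, with time $t+\varepsilon$.
3. It translates the answer into a denoiser and then into a target output, using Lemma 2.1.

To describe the kernels, note that both processes have conditional cumulant generating functions of the form $xA_t(\theta)+B_t(\theta)$. For OU, $A_t=\rho\theta$ and $B_t=\sigma^2\theta^2/2$. A coordinate of $Y_t$ is $S^{-1/2}$ times a sum of $S$ signs that flip independently at rate $1/2$. This gives

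$$A_t(\theta)=\sqrt S\,\operatorname{artanh}\!\Big(\rho\tanh\tfrac\theta{\sqrt S}\Big)=\rho\theta-\frac{\rho\sigma^2\theta^3}{3S}+O\Big(\frac{|\theta|^5}{S^2}\Big),\tag{1}$$

$$B_t(\theta)=\frac S2\log\Big(1+\sigma^2\sinh^2\tfrac\theta{\sqrt S}\Big)=\frac{\sigma^2\theta^2}2+\Big(\frac{\sigma^2}6-\frac{\sigma^4}4\Big)\frac{\theta^4}S+O\Big(\frac{|\theta|^6}{S^2}\Big)\tag{2}$$

for complex $|\theta|\le c\sqrt S$. Write "in" for the target process at time $t$ and "out" for the source process at time $t+\varepsilon$. Put $v=\sigma_\varepsilon^2\asymp\varepsilon$. An ideal kernel with input $u$ would have cumulant generating function $u\alpha+\beta$, where

$$\alpha=A_{\rm in}^{-1}\circ A_{\rm out}=\rho_\varepsilon\theta+\frac{\alpha_3\theta^3}S+O\Big(\frac{|\theta|^5}{S^2}\Big),\qquad
\beta=B_{\rm out}-B_{\rm in}\circ\alpha=\frac{v\theta^2}2+\frac{\beta_4\theta^4}S+O\Big(\frac{|\theta|^6}{S^2}\Big).\tag{3}$$

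We use three approximations to it. Below, $C_1$ is a large constant and $c_1$ a small one. Inputs outside the stated ranges, and lattice outputs outside $\Omega$, are sent to a fixed state.

**Fourier kernel** (both directions, $\varepsilon=L^{C_1}/\sqrt S$). Let $\Theta=c_1S^{1/4}$. Let $\chi$ be smooth and even, with values in $[0,1]$, equal to one on $[-1,1]$ and supported in $[-\frac43,\frac43]$. For $|u|\le S^{1/4}$, sample from the normalized positive part of

$$k(y\mid u)=\frac1{2\pi}\int\chi(\omega/\Theta)\,e^{u\alpha(i\omega)+\beta(i\omega)-i\omega y}\,d\omega.\tag{4}$$

**Smoothing kernel** (Ehrenfest input, $\varepsilon=L^{C_1}/S$). Return $\rho_\varepsilon u+\mathcal N(0,v)$.

**Jump kernel** (OU input, $\varepsilon=L^{C_1}(1/S+\sqrt d/S^2)$). We use this kernel only when its delay is shorter than that of the Fourier kernel. With $\sigma=\sigma_{t+\varepsilon}$, formulas (1)–(3) give $\alpha_3=-\rho_\varepsilon\sigma^2/3$ and $\beta_4=\sigma^2(2+\sigma^2-4v)/12$. For small $\varepsilon$ we have $\beta_4\in[c,\frac14]$. Put

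$$\ell^2=\frac{12}{Sv},\qquad\lambda_\pm=\frac{12\beta_4}{S\ell^4}\pm\frac{3\alpha_3u}{S\ell^3},\qquad v'=(1-2\beta_4)v.$$

For $|u|\le L$, draw independent $N_\pm\sim\mathrm{Poisson}(\lambda_\pm)$ and set $u'=\rho_\varepsilon u+\ell(N_+-N_--\lambda_++\lambda_-)$. Return a lattice point $y$ with probability proportional to $e^{-(y-u')^2/(2v')}$.

## 5. Conclusion

Trained models can cross the Ehrenfest bridge in both directions with one call, and we have determined the optimal cost up to logarithms. The loss per coordinate is small as soon as $S$ exceeds a power of $\log d$. The total loss vanishes only when $S$ exceeds $d$, up to logarithms.

Our constants depend on the fixed time window, and we do not resolve the logarithmically narrow region around $S=\sqrt d$ in which the jump occurs. The lower bounds concern the learned reverse process. Samples alone can, of course, be drawn from the source model. We have not tested the converters empirically.

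## A. Proofs and additional statements

### A.1. Expansions and the proof of Lemma 2.1

Let $e_t(y\mid x)$ and $g_t(y\mid x)$ be the scalar Ehrenfest and OU transition densities. Under either, $|y-\rho x|>a$ has probability at most $2e^{-a^2/2}$. For $t\in J'$, the Ehrenfest characteristic function has modulus

$$\big(1-\sigma^2\sin^2(\omega/\sqrt S)\big)^{S/2}\le e^{-c\omega^2}\qquad(|\omega|\le\pi/\delta).\tag{5}$$

We also use an elementary inequality. For finite measures $\mu,\mu'$ and $|f|\le1$,

$$\mu(1)\,\Big|\frac{\mu(f)}{\mu(1)}-\frac{\mu'(f)}{\mu'(1)}\Big|\le|\mu(f)-\mu'(f)|+|\mu(1)-\mu'(1)|,\tag{6}$$

where $0/0$ may be any number in $[-1,1]$.

**Lemma A.1.** *Let $K\ge2$, and let $f$ be analytic on $|\zeta|\le4K$ with $|f(\zeta)|\le(1+|\zeta|)^n$. Put $y_K=\min(|y|,K)$. Then*

$$\Big|\frac1{2\pi}\int_{-3K}^{3K}e^{-\omega^2/2-i\omega y}f(i\omega)\,d\omega\Big|\le C_n(1+y_K)^n\phi(y_K).$$

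*For $f=\zeta^n$, the expression inside the modulus equals $\mathrm{He}_n(y)\phi(y)+O_n(e^{-4K^2})$, where $\mathrm{He}_n$ is the Hermite polynomial.*

*Proof.* The integrand is $e^{\zeta^2/2-\zeta y}f(\zeta)$ at $\zeta=i\omega$. Move the contour to $\operatorname{Re}\zeta=\operatorname{sign}(y)y_K$. The exponential has modulus at most $e^{-y_K^2/2-\omega^2/2}$ on the new segment, and at most $e^{-9K^2/2}$ on the two horizontal segments. This proves the bound. For the second claim, extend the integral to $\mathbb R$. ∎

**Lemma A.2.** *For $t\in J'$, $|x|\le1$ and $|y|\le S^{1/10}$,*

$$e_t(y\mid x)=g_t(y\mid x)\Big(1+\frac{\pi_t(x,y)}S+O\Big(\frac{(1+|y|)^8}{S^2}\Big)\Big).$$

*Here $\pi_t$ is a polynomial of total degree four with bounded coefficients. Its coefficient of $x^4$ is*

$$\kappa_t=\frac{\rho^4(2+\sigma^2)}{12\sigma^6}>0.$$

*Proof.* Invert the characteristic function, substitute $\zeta=\sigma\theta$, and take $K=S^{1/8}$. By (5), the range $|\zeta|>3K$ contributes $O(e^{-cS^{1/4}})$, whereas $g_t\ge e^{-CS^{1/5}}$.

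On $|\zeta|\le4K$, formulas (1) and (2) show that the non-Gaussian factor equals one, plus the terms of order $1/S$, plus $O((1+|\zeta|)^8/S^2)$. With $\bar y=(y-\rho x)/\sigma$, Lemma A.1 yields the expansion with

$$\pi_t=-\frac{\rho x}{3\sigma}\mathrm{He}_3(\bar y)+\Big(\frac1{6\sigma^2}-\frac14\Big)\mathrm{He}_4(\bar y).$$

The coefficient of $x^4$ is $\frac{\rho^4}{\sigma^4}\big(\frac13+\frac1{6\sigma^2}-\frac14\big)=\kappa_t$. ∎

*Proof of Lemma 2.1.* For OU, use Tweedie's formula $\nabla\log p^{\rm OU}_t(z)=(\rho m_t(z)-z)/\sigma^2$ and clip to $[-1,1]^d$.

For Ehrenfest, arrange the initial signs of each coordinate in uniformly random order. The full configuration $\xi$ of signs at time $t$ is then uniform given $Y_t$. Fix a coordinate $i$ with signs $\xi_j$ and initial signs $\xi_j^0$, and let $n_\pm=(S\pm\sqrt Sy_i)/2$. Flipping $\xi_j$ multiplies the probability of $\xi$ by

$$\mathbb E\Big[\frac{1-\rho\xi_j^0\xi_j}{1+\rho\xi_j^0\xi_j}\,\Big|\,\xi\Big]=\frac{1+\rho^2-2\rho\,\xi_j\,\mathbb E[\xi_j^0\mid\xi]}{\sigma^2}.$$

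The rate $R_{i,\pm}$ is half the sum of these factors over the signs equal to $\mp1$. With $\gamma=(1-\rho)/(1+\rho)\ge\sigma^2/4$, it follows that

$$R_{i,\pm}\in\frac{n_\mp}2\,[\gamma,\gamma^{-1}],\qquad \delta(R_{i,+}-R_{i,-})=\frac{2\rho\,m_{t,i}(y)-(1+\rho^2)y_i}{\sigma^2}.\tag{7}$$

On the interval in (7), $\mathrm{kl}(a,b)\asymp(a-b)^2/n_\mp$ if $n_\mp>0$. Clipping an estimate to that interval does not increase its loss. For part 1, clip $\widehat R$, solve the identity in (7) for $\widehat m$, and clip again.

For part 2, let $\widehat R_{i,\pm}$ be the clipped value of

$$\frac S4\pm\frac{2\rho\widehat m_i-(1+\rho^2)y_i}{2\sigma^2\delta}.$$

The true rate is the posterior mean of $r(y_i\mid y_i\pm\delta)\,e_t(y_i\pm\delta\mid X_i)/e_t(y_i\mid X_i)$. By Lemma A.2, for $|y_i|\le S^{1/10}-1$ this quantity is

$$\Big(\frac S4\pm\frac{\sqrt Sy_i}4+\frac12\Big)\Big(1\pm\frac{\delta(\rho X_i-y_i)}{\sigma^2}+O\Big(\frac{(1+|y_i|)^8}S\Big)\Big).$$

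So $R_{i,+}+R_{i,-}=S/2+O((1+|y_i|)^8)$. Together with (7), this bounds the loss in coordinate $i$ by $C(\widehat m_i-m_{t,i})^2+C(1+|y_i|)^{16}/S$. The remaining values of $y_i$ have probability at most $Ce^{-cS^{1/5}}$ and loss at most $CS$. ∎

### A.2. Proof of Proposition 3.1

Use (4) with the given $\varepsilon$, and put $K=\Theta\sqrt v/3$, so that $K^2\asymp\varepsilon\sqrt S$. We may assume that $K$ is large, since otherwise the claim is trivial. Write $\mathcal E$ for any quantity bounded by $S^Ce^{-cK^2}$.

For $|u|\le S^{1/4}$ and $|\theta|\le4\Theta/3$, formula (3) gives

$$|u\alpha(\theta)+\beta(\theta)-\rho_\varepsilon u\theta-v\theta^2/2|\le Cc_1^3.$$

Apply Lemma A.1 with $\zeta=\sqrt v\,\theta$ and $\bar y=(y-\rho_\varepsilon u)/\sqrt v$. The frequencies beyond $\Theta$ contribute $O(e^{-4K^2})$ to $\sqrt v\,k$. For $|\bar y|\le K$ we obtain

$$\sqrt v\,k(y\mid u)=\phi(\bar y)(1+O(c_1^3))+O(e^{-4K^2})>0.$$

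For $|\bar y|>K$ we obtain $\sqrt v\,|k|\le Ce^{-K^2/2}$. Two integrations by parts also give $|k|\le S^C/(1+y^2)$. Hence $\int k^-dy\le\mathcal E$.

Moreover $\int k\,dy=1$. This follows by Fourier inversion on the line, and by Poisson summation on the lattice. The normalized positive part is therefore at least $(1-\mathcal E)k^+$.

Let $U$ be the input variable. By the definition of $\alpha$ and $\beta$, the function $\mathbb E[k(y\mid U)\mid x]$ is the inversion integral of the desired output density, with the cutoff $\chi$ inserted. By (5) or its Gaussian analogue, it differs from that density by at most $\mathcal E$, uniformly in $y$.

Since $\alpha$ is odd, $\alpha(i\omega)$ is imaginary, so $|k|\le S$ for all real $u$. The event $|U|>S^{1/4}$ thus contributes at most $\mathcal E$. The density of our output is consequently at least the desired density minus $\mathcal E$. Integrating over $|y|\le S^{1/4}$, which carries all but $\mathcal E$ of the desired law, proves the claim. ∎

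### A.3. Proof of Theorem 3.2

If $S<L^{C_0}$, the estimate $\widehat m=0$ already has loss $O(d)=\widetilde O(d/S)$. So assume $S\ge L^{C_0}$, where $C_0$ is large compared with $C_1$.

Let $1/S\le\eta\le1/L$. A *remainder of size $\eta$* is a function $\psi_t(x,\theta)$ that is analytic in $|\theta|\le2L^2$, real for real $\theta$, and continuously differentiable in $t\in J$, with $|\psi|+|\partial_t\psi|\le\eta$. It defines a channel, on the line or on the lattice, by

$$W^\psi_t(y\mid x)\ \propto\ \mathbf 1_{|y|\le L}\int_{-L^2}^{L^2}e^{i\rho_tx\omega-\sigma_t^2\omega^2/2+\psi_t(x,i\omega)-i\omega y}\,d\omega.$$

Apply Lemma A.1 with $K=\sigma L^2/3$, before and after differentiating in $t$. On $|y|\le L$ this gives

$$W_t^\psi=g_t\,(1+O(\eta)),\qquad\partial_tW_t^\psi=\partial_tg_t+\widetilde O(\eta)\,g_t.\tag{8}$$

The same lemma shows that $W^\psi/W^{\psi'}=1+O(\tau)$ whenever $|\psi-\psi'|\le\tau$ and the two channels have the same output space.

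Write $\mathrm{mmse}(U)=\mathbb E|X-\mathbb E[X\mid U]|^2$ and $w_t=\rho_t^2/\sigma_t^4$.

**Lemma A.3.** *Let $U_t$ be obtained from $X$ by applying $W_t^\psi$ to each coordinate. For every $p$,*

$$\Big|\int_Jw_t\big(\mathrm{mmse}(U_t)-\mathrm{mmse}(Z_t)\big)dt\Big|=\widetilde O(\eta d),\qquad\int_J\mathbb E\|\mathrm{Cov}(X\mid U_t)\|_{\rm op}\,dt=\widetilde O(\sqrt d+\eta d).$$

*Proof.* For a scalar prior $\mu$ and a channel $W$, let $W\mu$ be the output density and $m_\mu$ the posterior mean. The mutual information, its time derivative, and the scalar mmse are the $\mu$-averages of

$$\int W\log\frac W{W\mu}\,dy,\qquad\int\partial_tW\log\frac W{W\mu}\,dy,\qquad\int W\,(x-m_\mu)^2dy.$$

By (8), replacing $W^\psi_t$ by $g_t$ changes each of them by $\widetilde O(\eta)$. For $W=g_t$, the second $y$-derivatives of the integrands are bounded by $C(1+|y|)^Cg_t$, uniformly in $\mu$. Replacing lattice sums by integrals therefore costs $O(1/S)$.

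For the Gaussian channel, in any dimension, the I-MMSE identity (Guo et al., 2005) reads $\partial_tI=-w_t\,\mathrm{mmse}$. So the scalar channel $W^\psi_t$ satisfies this identity up to $\widetilde O(\eta)$, uniformly in $\mu$.

Now write $I(X;U)=I(X;U_{-i})+I(X_i;U_i\mid U_{-i})$. Only the second term depends on the $i$th channel. It is an average of scalar informations, with priors $\mathrm{Law}(X_i\mid U_{-i})$. Replacing the channels one at a time gives $I(X;U_t)=I(X;Z_t)+\widetilde O(\eta d)$. Differentiating them one at a time gives

$$\tfrac d{dt}I(X;U_t)=-w_t\,\mathrm{mmse}(U_t)+\widetilde O(\eta d).$$

Integration over $J$ proves the first claim.

For the second claim, add an observation $N=X+d^{1/4}\mathcal N(0,I)$ with independent noise. Every eigenvalue of $\mathbb E[\mathrm{Cov}(X\mid U_t,N)\mid U_t]$ is at most $\sqrt d$. Subtracting this matrix from $\mathrm{Cov}(X\mid U_t)$ leaves a positive semidefinite matrix. Thus

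$$\mathbb E\|\mathrm{Cov}(X\mid U_t)\|_{\rm op}\le\sqrt d+\mathrm{mmse}(U_t)-\mathrm{mmse}(U_t,N).$$

Integrate against $w_t\ge c$. Apply the first claim to $p$ and to $p(\cdot\mid N)$ in order to replace $U_t$ by $Z_t$.

Observing $N$ raises the Gaussian signal-to-noise ratio $\rho_t^2/\sigma_t^2$ by $d^{-1/2}$, and this ratio has time derivative $-2w_t$. The Gaussian mmse is monotone in the ratio and takes values in $[0,d]$. The integrated difference is therefore at most $\sqrt d/2$. ∎

*Proof of Theorem 3.2.* Let $U$ be the target state at time $t$, let $\widetilde V$ be the output of the kernel, and let $V$ be the source state at time $t+\varepsilon$.

**Step 1: the three channels.** By (1), (2), (5) and the tail bound, the channels of $U$ and $V$ are negligibly close in total variation to channels $W^\psi_t$ with remainders of size $\widetilde O(\varepsilon)$. We claim the same for $\widetilde V$, with a remainder that differs from that of $V$ by at most $\tau$, where

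$$\tau=\widetilde O(1/S),\qquad\tau\sqrt d\le L^{-2}.\tag{9}$$

For the Fourier kernel, Proposition 3.1 gives this with $\tau=0$.

For the smoothing kernel, the cumulant generating function is $xA_t(\rho_\varepsilon\theta)+B_t(\rho_\varepsilon\theta)+v\theta^2/2$. It differs from that of $V$ by $\widetilde O(1/S)$, as does its time derivative. Frequencies beyond $L^2$ are negligible: use (5) up to $\pi/(\rho_\varepsilon\delta)$, and the factor $e^{-v\omega^2/2}$ after that. Hence (9) holds when $S\ge L^C\sqrt d$.

For the jump kernel, $\ell\le CL^{-C_1/2}$, so $\lambda_\pm\ge0$. Since $v'\ge v/2\ge L^2\delta^2$, Poisson summation shows that the lattice Gaussian has the continuous normalizing constant, up to negligible relative error. Up to that error, the kernel density is the Fourier inverse of $e^{u\widetilde\alpha+\widetilde\beta}$, where

$$\widetilde\alpha=\rho_\varepsilon\theta+\frac{6\alpha_3}{S\ell^3}(\sinh\ell\theta-\ell\theta),\qquad\widetilde\beta=\frac{v'\theta^2}2+\frac{24\beta_4}{S\ell^4}(\cosh\ell\theta-1).$$

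Since $\widetilde\alpha(i\omega)$ is imaginary, this inverse is bounded by $C/\sqrt v$ for every real $u$. We may therefore average it over the untruncated Gaussian input, with negligible error. The resulting exponent is $x\rho_t\widetilde\alpha+\sigma_t^2\widetilde\alpha^2/2+\widetilde\beta$.

High frequencies are negligible because $|\widetilde\alpha(i\omega)|\ge|\omega|/2$ and $\widetilde\beta(i\omega)\le0$. The mass outside $[-L,L]$ is negligible by a Chernoff bound. The functions $\widetilde\alpha,\widetilde\beta$ agree with (3) through degree four. So the exponent differs from that of $V$ by $\widetilde O(\ell^2/S)=\widetilde O(1/(S^2\varepsilon))$, as does its time derivative. The power of $L$ hidden here does not depend on $C_1$. Taking $C_1$ large gives (9).

By (6), a negligible change in a joint law changes the denoiser negligibly in mean square. We may thus use the channels $W^\psi$ in the estimates below.

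**Step 2: change of measure.** Let $\mathcal R$ be the density of $(X,V)$ with respect to $(X,\widetilde V)$. Given $X$, its logarithm is a sum of $d$ independent terms, each of size $O(\tau)$ and mean $O(\tau^2)$. By Hoeffding's inequality and (9), $\mathbb E\mathcal R^4\le C$, and

$$|\mathcal R-1|\le CL\tau\sqrt d\le\tfrac14$$

outside a negligible event.

**Step 3: the error.** Let $\widehat m$ be the denoiser extracted from the source model. Let $m^V,\widetilde m,m^U$ be the true denoisers of $V,\widetilde V,U$. Decompose

$$\widehat m(\widetilde V)-m^U(U)=(\widehat m-m^V)(\widetilde V)+(m^V-\widetilde m)(\widetilde V)+\big(\widetilde m(\widetilde V)-m^U(U)\big).$$

By Step 2, the first term has mean square at most $2\,\mathbb E|(\widehat m-m^V)(V)|^2$, plus a negligible quantity. By Lemma 2.1, this integrates to at most $C\mathcal L_{J'}(\text{source model})$, plus a negligible quantity.

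By Bayes' formula, the second term equals $\mathrm{Cov}(X,\mathcal R\mid\widetilde V)/\mathbb E[\mathcal R\mid\widetilde V]$. The squared norm of the numerator is at most

$$\|\mathrm{Cov}(X\mid\widetilde V)\|_{\rm op}\,\mathbb E[(\mathcal R-1)^2\mid\widetilde V].$$

By Step 2 and Markov's inequality, outside a negligible event the last factor is at most $CL^2d\tau^2$ plus a negligible quantity, and the denominator is at least $1/2$. Lemma A.3 and (9) bound the integrated mean square by $\widetilde O(d\tau^2(\sqrt d+\varepsilon d))=\widetilde O(\varepsilon d)$.

Since $X\to U\to\widetilde V$ is a Markov chain, the third term has mean square $\mathrm{mmse}(\widetilde V)-\mathrm{mmse}(U)\ge0$. Applying Lemma A.3 to both families bounds its integral by $\widetilde O(\varepsilon d)$.

Part 2 of Lemma 2.1 and the three choices of $\varepsilon$ complete the proof. ∎

### A.4. Hiding a codeword

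Choose $a_n=a_0+nh\in\Omega\cap[-1,1]$ for $n=0,\dots,6$, with $h\in[\frac18,\frac14]$. Let $\nu$ be uniform on $\{a_0,\dots,a_6\}^d$. For $X\sim\nu$, let $U_t$ and $V_s$ be the target and source states. Denote their scalar posteriors by $P_t(\cdot\mid u)$ and $Q_s(\cdot\mid z)$. The information densities are

$$\imath_t(x;u)=\sum_i\log\big(7P_t(x_i\mid u_i)\big),\qquad\jmath_s(x;z)=\sum_i\log\big(7Q_s(x_i\mid z_i)\big).$$

Their means are $d\,I_t^{\rm tgt}$ and $d\,I_s^{\rm src}$, where $I$ denotes the scalar mutual information.

The posterior probability of the true symbol is below $e^{-a}$ with probability at most $7e^{-a}$. By Bernstein's inequality, for $\eta\le1$ each information density is therefore within $\eta d$ of its mean, except with probability $2e^{-c\eta^2d}$. This holds uniformly over all times.

Lemma A.2, the Riemann sum estimate in the proof of Lemma A.3, and I-MMSE give

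$$|I_t^{\rm E}-I_t^{\rm OU}|\le C/S,\qquad I_t^{\rm OU}\ge c,\qquad\partial_tI_t^{\rm OU}\le-c\qquad(t\in J').\tag{10}$$

For times in $J'$ and observations in $[-4,4]$, both posteriors give every symbol probability at least $c$.

The next lemma turns an unavoidable loss of information into a lower bound.

**Lemma A.4.** *Let $\Gamma=20\Lambda$ and $8\Gamma\le\Delta\le cd$. Suppose that jointly measurable sets $\mathcal T_s$ satisfy the following for $X\sim\nu$.*

- *(H1) For every $s>0$, $\ \mathbb P((X,V_s)\notin\mathcal T_s)\le e^{-\Gamma}$.*
- *(H2) For every $t\in J$ and every query $(z,s)$ that is a measurable function of $U_t$,*
$$\mathbb P\big((X,z)\in\mathcal T_s,\ \ \jmath_s(X;z)\ge\imath_t(X;U_t)-\Delta\big)\le e^{-\Gamma}.$$

*Then the conclusion of Theorem 3.3 holds with $\Pi=\Delta$.*

*Proof.* Draw $b$ uniformly from $[0,d\log7]$ and put $M=\lceil e^b\rceil$. Let $p$ be the empirical law of independent codewords $x^1,\dots,x^M\sim\nu$.

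**The model.** Fix $(z,s)$ and write $E(x)=e^{\jmath_s(x;z)}$. The posterior under $p$ is proportional to $\mu=M^{-1}\sum_kE(x^k)\delta_{x^k}$. Call $x$ *light* if $E(x)\le Me^{-\Gamma}$. Call it *visible* if it is not light and $(x,z)\in\mathcal T_s$. Define

$$\widehat\mu=\frac1M\sum_{k:\,x^k\text{ visible}}E(x^k)\,\delta_{x^k}+\mathbf 1_{\rm light}\,E\,\nu.$$

The true score and the true rates are posterior means of functions of $(x_i,z_i,s)$. Our model returns the same means under the normalization of $\widehat\mu$, or under $\nu$ if $\widehat\mu=0$.

**Its accuracy.** Let $q_s$ be the law of $V_s$ under $\nu$. Its law under $p$ is then $\mu(1)\,q_s(dz)$. For $|f|\le1$,

$$\int\mathbb E_{\rm code}|\mu(f)-\widehat\mu(f)|\,q_s(dz)\le e^{-\Gamma/2}+e^{-\Gamma}.$$

Indeed, the light part is centered, and its variance is at most $M^{-1}\nu(E^2\mathbf 1_{\rm light})\le e^{-\Gamma}$. The remaining part is bounded by (H1).

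By (6), each posterior marginal thus has expected error at most $Ce^{-\Gamma/2}$. By Tweedie's formula or (7), the loss integrand is at most $CS\sigma_s^{-6}$ times the sum of these errors. The expected loss on $[e^{-\Lambda},e^\Lambda]$ is therefore at most $CSd\,e^{4\Lambda-\Gamma/2}\le Ce^{-5\Lambda}$. The loss exceeds $e^{-\Lambda}$ with probability at most $Ce^{-4\Lambda}$.

**The converter's error.** Fix $t\in J$. By symmetry we may suppose that the input $U$ is generated from $X=x^1$. Then $(X,U)$ is independent of $b$ and of the other codewords. Consider the event

$$\mathcal B=\{\log M+\Gamma\le\imath_t(X;U)\le\log M+\Delta-\Gamma\}.$$

By (10), $\imath_t(X;U)\in[\Delta,d\log7]$ with probability at least $1/2$. In that case $\mathcal B$ holds for an interval of values of $b$ of length at least $\Delta/2$. So $\mathbb P(\mathcal B)\ge c\Delta/d$.

On $\mathcal B$, the posterior weight of the other codewords has conditional mean at most $Me^{-\imath_t(X;U)}\le e^{-\Gamma}$. The true denoiser $m$ therefore satisfies $\mathbb E[\mathbf 1_{\mathcal B}|m-X|^2]\le4de^{-\Gamma}$.

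Let $\widehat m$ be the denoiser extracted from the converter's output. Run the converter a second time with the same randomness, after deleting the term $k=1$ from $\widehat\mu$, and call the result $\widehat m^-$. The queries of this second run depend only on $U$ and on randomness independent of $(X,U)$.

The two runs agree unless $X$ is visible at one of these queries. On $\mathcal B$, visibility implies the event in (H2). Hence

$$\mathbb P(\mathcal B,\ \widehat m\ne\widehat m^-)\le e^{\Lambda-\Gamma}.$$

Given $U$ and $\widehat m^-$, the coordinates of $X$ are independent with laws $P_t(\cdot\mid U_i)$. If $|U_i|\le4$, then $|X_i-\widehat m_i^-|\ge h/2$ with probability at least $c$. So $|X-\widehat m^-|^2\ge cd$, except with probability $Ce^{-cd}$. Altogether,

$$\mathbb E|\widehat m-m|^2\ge cd\big(\mathbb P(\mathcal B)-Ce^{\Lambda-\Gamma}-Ce^{-cd}\big)\ge c\Delta.$$

Integrate over $J$. The squared error is at most $4d$, so the codes with an inaccurate source model contribute at most $Cde^{-4\Lambda}$. Some code therefore has both an accurate source model and integrated denoiser error at least $c\Delta$. Part 1 of Lemma 2.1 finishes the proof. ∎

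### A.5. Proof of Theorem 3.3

We construct the sets $\mathcal T_s$. In each case, the hypothesis on $\Lambda$ ensures that the exceptional probabilities below sum to at most $e^{-\Gamma}$, and that $\Delta\ge8\Gamma$.

**A common test.** Let $1/S\le\eta\le c$ and $\Delta\le\eta d$. In every case, membership in $\mathcal T_s$ requires

$$|\jmath_s(x;z)-d\,I_s^{\rm src}|\le\eta d,\qquad\#\{i:|z_i|\le4\}\ge0.9d.$$

A true source pair fails this test with probability at most $Ce^{-c\eta^2d}$. The pair $(X,U_t)$ fails the analogous target conditions with a probability of the same order.

For any query, $\mathbb E[e^{\jmath_s-\imath_t}\mid U_t]=1$. So $\jmath_s\le\imath_t+\eta d$, except with probability $e^{-\eta d}$. Outside these exceptions, the event in (H2) forces $|I_s^{\rm src}-I_t^{\rm tgt}|\le3\eta$. By (10) and the monotonicity of $I^{\rm src}_s$, it then forces

$$s\in J',\qquad|s-t|\le C\eta.\tag{11}$$

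Moreover, at least $0.8d$ coordinates are *central*, meaning that $|u_i|\le4$ and $|z_i|\le4$. All further tests are imposed only for $s\in J'$.

**Case (a).** Take $\eta$ to be a small constant. For a scalar posterior, consider the log-odds of $a_1$ against $a_0$. For OU, this is an affine function of the observation with slope in $[c,C]$.

Partition $\mathbb R$ into cells of length $c_2/\sqrt S$. Call an OU vector *spread* if no union of at most $15\sqrt S$ cells contains the log-odds of more than $d/10$ of its coordinates that lie in $[-4,4]$. For small $c_2$, each such union has probability at most $1/20$ per coordinate. Only $2^{C\sqrt S}$ unions are relevant. Since $S\le cd$, a true OU vector is spread except with probability $e^{-cd}$.

If OU is the source, add to $\mathcal T_s$ the requirement that $z$ is spread. If OU is the target, then $U_t$ is spread outside an exceptional event.

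The Ehrenfest process has at most $5\sqrt S$ states in $[-4,4]$. Consider the cells that contain their log-odds, together with the neighbouring cells. Since the OU vector is spread, the two log-odds differ by at least $c_2/\sqrt S$ on at least $0.7d$ central coordinates. On each of these coordinates,

$$\sum_n\sqrt{P_t(a_n\mid u_i)\,Q_s(a_n\mid z_i)}\le1-c/S.$$

On the other coordinates the sum is at most one. Thus $\mathbb E[e^{(\jmath_s-\imath_t)/2}\mid U_t]\le e^{-cd/S}$. Markov's inequality gives (H2), with $\Delta$ a small multiple of $d/S$.

**Moment tests for (b) and (c).** Let $\tau\le1/S\le\eta\le c_3/\sqrt S$, where $c_3$ is small, and put $\Delta=\eta d$. For $k\in\{2,4,6\}$ define the bounded functions

$$F_k(a_n,z)=\mathbf 1_{|z|\le4}\,\frac{(-1)^{k-n}\binom kn}{Q_s(a_n\mid z)}.$$

They have mean zero under the source law. Add to $\mathcal T_s$ the three tests $|d^{-1}\sum_iF_k(x_i,z_i)|\le\tau$. A true pair fails them with probability at most $6e^{-c\tau^2d}$.

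For one coordinate, put $G(n)=P_t(a_n\mid u)/Q_s(a_n\mid z)$, and let $D$ be the forward difference in $n$. Then

$$\mathbb E[F_k(X_i,z)\mid U_i=u]=\mathbf 1_{|z|\le4}\,D^kG(0).$$

Write $\langle\cdot\rangle$ for $d^{-1}$ times the sum over the coordinates with $|z_i|\le4$. By Hoeffding's inequality conditional on $U_t$, passing the tests forces

$$|\langle D^kG(0)\rangle|\le2\tau\qquad(k=2,4,6),\tag{12}$$

except with probability $6e^{-c\tau^2d}$. We show that (11) and (12) are incompatible.

Write $G(n)=G(0)\,q^nf(n)$ with $q>0$ and $f(0)=f(1)=1$. Suppose that the Ehrenfest observation lies in $[-4,4]$. By Lemma A.2 and (11), whatever the OU observation is,

$$\log f(n)=\varsigma\,n(n-1)\pm\bar\pi(n)/S+O(S^{-2}),\qquad|\varsigma|\le C\eta.$$

Here $\bar\pi$ is a quartic with bounded coefficients and leading coefficient $\kappa h^4\ge c$. The sign is $+$ in case (b) and $-$ in case (c). Hence $f=1+\log f+\frac12\varsigma^2n^2(n-1)^2+O(\eta/S)$. The differences $f_l=D^lf(0)$ therefore satisfy $f_0=1$, $f_1=0$ and

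$$f_2=O(\eta),\qquad f_3=O(1/S),\qquad f_4=\pm\frac{24\kappa h^4}S+O(\eta^2),\qquad f_5,f_6=O(\eta/S).\tag{13}$$

With $\xi=1-1/q$, the discrete Leibniz rule gives

$$D^kG(0)=G(0)\,q^k\sum_{l=0}^k\binom kl\xi^{k-l}f_l.\tag{14}$$

For $|z|\le4$, the weight $G(0)q^k=G(k)/f(k)$ is at most $C$. On central coordinates it is also at least $c$.

**Case (b).** Take $\eta=c_3/\sqrt S$ and $\tau=c_4/S$. For $|u|\le\log S$, the terms coming from Lemma A.2 gain powers of $\log S$, except for the coefficient $\kappa$. The estimates for $f_2$ and $f_4$ in (13) remain valid, and $|f_3|\le C(\log S)^C/S$. By Young's inequality, for every real $\xi$,

$$\xi^4+6\xi^2f_2+4\xi f_3+f_4\ \ge\ \frac{24\kappa h^4}S-C\eta^2-C|f_3|^{4/3}\ \ge\ \frac cS,$$

provided $c_3$ is small. So $D^4G(0)\ge0$ on these coordinates, and $D^4G(0)\ge c/S$ on the central ones.

Except with probability $e^{-c\tau^2d}$, at most $\tau d$ coordinates have $|u_i|>\log S$. Each of them contributes at least $-C$. Thus $\langle D^4G(0)\rangle\ge c/S-C\tau$, which contradicts (12) for small $c_4$. This proves (H2) with $\Delta=c_3d/\sqrt S$.

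The information gap entered this argument only through (11). If all calls of a converter already satisfy (11), then (H2) holds for those calls with $\Delta=cd$. The proof of Lemma A.4 uses (H2) only for calls that the converter makes. This proves Remark 3.5.

**Case (c).** Take

$$\tau=\max\{S^{-3/2},\,C\sqrt{\Lambda/d}\},\qquad\eta=\frac{c_3}{S^2\tau}.$$

The hypothesis gives $\tau\le c_3/S$, so $1/S\le\eta\le c_3/\sqrt S$. The Ehrenfest observation is now $z$, so (13) holds on every coordinate that enters $\langle\cdot\rangle$.

Put $G_k=G(0)q^k\xi^k\ge0$ for $k=2,4,6$, and note that $G_4^2=G_2G_6$. By (13), (14) and Young's inequality,

$$D^2G(0)\ge G_2-C\eta,\qquad D^4G(0)\le2G_4-\frac cS\,G(0)q^4,\qquad D^6G(0)\ge\tfrac12G_6-CS^{-3/2}.$$

In the last bound, the error is a constant times $|f_2|^3+|f_3|^2+|f_4|^{3/2}+|f_5|^{6/5}+|f_6|$.

Now (12) implies $\langle G_2\rangle\le C\eta$, $\langle G_4\rangle\ge c/S$ and $\langle G_6\rangle\le C\tau$. By Cauchy–Schwarz,

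$$c^2/S^2\le\langle G_2\rangle\langle G_6\rangle\le C\eta\tau=Cc_3/S^2.$$

This is false for small $c_3$. Hence (H2) holds with $\Delta=\eta d\asymp\min\{d/\sqrt S,\ d^{3/2}/(S^2\sqrt\Lambda)\}$.

**Case (d).** Take $\eta$ to be a small constant and $\Delta=\eta d$. Flipping one initial sign changes each Ehrenfest transition probability by a factor in $[\gamma,\gamma^{-1}]$. Therefore $P_t(a_0\mid u)\ge p_*:=e^{-C_2\sqrt S}$ for all $u$.

On the other hand, for $s\in J'$ the OU posterior satisfies $Q_s(a_0\mid z)\le p_*/4$ whenever $z\ge C_3\sqrt S$. A true OU coordinate is this large with probability at least $e^{-C_4S}$.

Add two requirements to $\mathcal T_s$. At least $de^{-C_4S}/2$ coordinates must have $z_i\ge C_3\sqrt S$, and at most a fraction $p_*/2$ of them may have $x_i=a_0$. By Chernoff bounds, a true source pair fails with probability at most $2\exp(-cp_*de^{-C_4S})$. For any query that depends only on $U_t$, the pair $(X,z)$ passes with at most the same probability. So (H1) and (H2) hold when $d\ge\Lambda e^{CS}$.

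In all four cases, Lemma A.4 now gives the theorem. ∎
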